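# AN ELEMENTARY PROOF OF THE SCORE ASYMPTOTICS IN LARGE DIMENSIONAL TRANSFER LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives a short, self-contained proof of Couillet's theorem on the Gaussian limit of the least-squares support vector machine score for a $k$-class Gaussian mixture. Eliminating the coordinates that carry no signal leaves a $k\times k$ linear system. Its limit is governed by one entry of one resolvent, which we evaluate by a scalar contraction. The probabilistic inputs are the rotational invariance of the Gaussian law and the weak law of large numbers, and no result of random matrix theory is assumed. The proof also shows that the original formula for the mean must be read with centered class means, and gives the missing shift otherwise.

***Index Terms***— Transfer learning; least-squares support vector machines; large dimensional statistics; rotational invariance.

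## 1. INTRODUCTION

A simple form of transfer learning pools source and target classes in one ridge regression, then chooses the label of each class to favor the target task. Couillet [1] bases this choice on a limit theorem for the score of a new datum, valid when the dimension $p$ and the sample size $n$ grow proportionally. The proof is deferred there to an extended version. The announced method is to expand the data resolvent around two pure-noise resolvents, whose deterministic equivalents are taken as known.

Results of this type have been established, often for richer models, with substantial tools. The multi-task analysis of Tiomoko, Couillet and Tiomoko [2], which is the closest to [1], uses concentration of measure and deterministic equivalents. Dobriban and Wager [3] treat two-class discriminant analysis by random matrix limit theorems. Multi-class mixtures are handled in [4] by the convex Gaussian min-max theorem and in [5] by approximate message passing.

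We show that the theorem of [1] needs none of these tools. Our argument combines three known ideas. The first is to split off a few leading coordinates and treat the others as additional regularization, as in the literature on benign overfitting [6, 7, 8]. The second is the chi-square recursion behind the bidiagonal Wishart model [9, 10], from which Duy [11] derives the limiting spectral measure. The third is to obtain second-order quantities by differentiating in the ridge parameter, as in [3].

Our contribution is to assemble these into a complete elementary proof, in which we (i) find the limit of a single resolvent entry by a contraction, (ii) reduce the regression exactly to $k$ equations, and (iii) read both the mean and the variance of the score from those equations.

## 2. MODEL AND PRELIMINARIES

We use the model of [1]. There are $k$ classes $\mathcal C_1,\dots,\mathcal C_k$ of sizes $n_1,\dots,n_k$, with $n=\sum_a n_a$ and means $M=[\mu_1,\dots,\mu_k]\in\mathbb R^{p\times k}$. The data and labels are
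$$X=MJ^\top+W\in\mathbb R^{p\times n},\qquad y=J\tilde y .$$
Here the columns of $J\in\mathbb R^{n\times k}$ are the class indicators, $W$ has independent $\mathcal N(0,1)$ entries, and $\tilde y\in\mathbb R^k$ is fixed. For a fixed $\gamma>0$ and $P=I_n-\frac1n1_n1_n^\top$, let
$$S=\Big(\frac1pPX^\top XP+\gamma I_n\Big)^{-1},\qquad b=\frac{1_n^\top Sy}{1_n^\top S1_n},\qquad \alpha=S(y-b1_n).$$
The score of a new datum $x$ is
$$g(x)=w^\top(x-\bar x),\qquad w=\frac1pX\alpha,\qquad \bar x=\frac1nX1_n. \tag{1}$$

It is convenient to remove the projector. Write $P=HH^\top$, where $H\in\mathbb R^{n\times(n-1)}$ has orthonormal columns, and set
$$V=\frac{H^\top J}{\sqrt p},\qquad Z=\frac{XH}{\sqrt p}=MV^\top+\frac{WH}{\sqrt p}.$$
By rotational invariance, $WH$ has independent $\mathcal N(0,1)$ entries and is independent of $W1_n$.

Since $S1_n=1_n/\gamma$, we have $b=1_n^\top y/n$ and $\alpha=SPy$. Since also $SH=H(Z^\top Z+\gamma I)^{-1}$, we obtain
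$$w=Z\eta,\qquad\text{where}\quad (Z^\top Z+\gamma I)\,\eta=V\tilde y. \tag{2}$$

Limits of random quantities are in probability unless stated otherwise, and $\overset{d}{=}$ denotes equality in law.

## 3. MAIN RESULTS

### 3.1. Technical Results

The asymptotic regime is that of [1].

**Assumption 1 (Growth Rate)** *The number $k$ is fixed and, as $n\to\infty$,*
$$n/p\to c_0>0,\qquad n_a/n\to c_a>0,\qquad M^\top M\to\mathcal M .$$

Put $c=[c_1,\dots,c_k]^\top$, $P_c=\operatorname{diag}(c)-cc^\top$ and $C=c_0P_c$. Then $V^\top V=\frac1pJ^\top PJ\to C$.

For $z<0$, let $m(z)$ be the unique positive solution of $m=(1-c_0-z-c_0zm)^{-1}$. By the quadratic formula, it is smooth in $z$. We abbreviate
$$q=m(-\gamma),\qquad \theta=1-\gamma q,\qquad \kappa=m(-\gamma)-\gamma m'(-\gamma)=\frac{d(\gamma q)}{d\gamma}.$$
These scalars satisfy
$$\theta=\frac{q}{1+c_0q},\qquad \frac{\kappa}{\theta^2}=1+c_0\kappa. \tag{3}$$
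The first identity rearranges the equation for $m$. It gives $1/\theta=(\theta+\gamma q)/\theta=1+\gamma+c_0\gamma q$, whose derivative in $\gamma$ is the second identity. Note that $0<c_0\theta<1$ and $0<q<1/\gamma$.

We need one fact about large matrices, which is proved in Section 3.2.

**Lemma 1 (Pure noise)** *Let $B\in\mathbb R^{d\times\ell}$ have independent $\mathcal N(0,1/p)$ entries, with $d/p\to1$ and $\ell/p\to c_0$, and let $Q=(B^\top B+\gamma I_\ell)^{-1}$. Let $U$ be independent of $B$, with $\ell$ rows and a fixed number of columns. If $U^\top U\to\Gamma$ for a deterministic $\Gamma$, then*
$$U^\top QU\to q\,\Gamma,\qquad U^\top QB^\top BQU\to\kappa\,\Gamma .$$

**Theorem 1 (Asymptotics of $g(x)$)** *Under Assumption 1, let $R=(I_k+\theta C\mathcal M)^{-1}$ and*
$$m_a=\theta\,\tilde y^\top RC\mathcal Me_a,\qquad \sigma^2=\kappa\,\tilde y^\top R\,(C+C\mathcal MC)\,R^\top\tilde y,\qquad \bar m=\sum_{i=1}^kc_im_i,$$
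*where $e_a$ is the $a$-th canonical vector of $\mathbb R^k$. For $x\sim\mathcal N(\mu_a,I_p)$ independent of $X$,*
$$g(x)\to\mathcal N(m_a-\bar m,\sigma^2),\qquad w^\top x\to\mathcal N(m_a,\sigma^2)$$
*in distribution. Moreover, both scores are exactly Gaussian given $X$, and their conditional means and variances converge in probability to the stated values.*

The matrix $R$ exists because $\det(I_k+\theta C\mathcal M)=\det(I_k+\theta\mathcal M^{1/2}C\mathcal M^{1/2})\ge1$. The matrix $\mathcal M$ may be singular, and a Gaussian law of variance zero is a point mass.

**Remark 1 (Centering).** The quantities $m_a$ and $\sigma^2$ are exactly those of [1, Theorem 1], where the conclusion is printed as $g(x)\to\mathcal N(m_a,\sigma^2)$. We recover this whenever $\mathcal Mc=0$, since then $\bar m=0$. That normalization loses no generality: subtracting $Mc$ from all data, including $x$, achieves it and leaves $g(x)$ unchanged. Thus the printed statement always holds if $\mathcal M$ is read as the limiting Gram matrix of the centered means.

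For uncentered means the shift is necessary. Take $k=2$, $n_1=n_2$, $\tilde y=[1,-1]^\top$, $\|\mu_1\|=2$ and $\mu_2=0$. The reflection $x\mapsto\mu_1-x$ exchanges the classes, so the two limit laws of $g(x)$ must have opposite means. Yet $(m_1,m_2)=(2\tau,0)$ with $\tau=c_0\theta/(1+c_0\theta)>0$. Subtracting $\bar m$ gives $(\tau,-\tau)$.

**Remark 2 (Classification rate).** The shift moves the decision threshold but does not affect the performance. Suppose $\sigma>0$, and decide for the target class $\mathcal C_{t_1}$ against $\mathcal C_{t_2}$ when $g(x)>\frac12(m_{t_1}+m_{t_2})-\bar m$. For either class, the probability of a correct decision given $X$ tends to $\mathcal Q\big((m_{t_2}-m_{t_1})/(2\sigma)\big)$, where $\mathcal Q$ is the standard Gaussian tail function. This is the rate in [1, Eq. (3)].

### 3.2. Proof of Lemma 1

The matrices $BO$ and $B$ have the same law for every orthogonal $O$. Hence, in any dimensions, for a vector $v$ independent of $B$ and a continuous function $f$ on $[0,\infty)$,
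$$v^\top f(B^\top B)\,v\ \overset{d}{=}\ \|v\|^2\,[f(B^\top B)]_{11}. \tag{4}$$
Apply this to fixed linear combinations $v$ of the columns of $U$ and polarize. It then suffices to prove that $Q_{11}\to q$ and $[QB^\top BQ]_{11}\to\kappa$.

*First limit.* Write $q_{d,\ell}=Q_{11}\in[0,1/\gamma]$ to display the dimensions, the entry variance $1/p$ being held fixed. Split off the first column, $B=[v,D^\top]$ with $D\in\mathbb R^{(\ell-1)\times d}$. The Schur complement formula gives
$$\frac1{q_{d,\ell}}=\gamma+v^\top v-v^\top D^\top(DD^\top+\gamma I)^{-1}Dv=\gamma+\gamma\,v^\top(D^\top D+\gamma I)^{-1}v .$$
By (4), the right side has the law of $\gamma(1+\|v\|^2q_{\ell-1,d})$. Using this relation twice yields
$$q_{d,\ell}\ \overset{d}{=}\ \Big(\gamma+\frac{s}{1+s'\,q_{d-1,\ell-1}}\Big)^{-1}, \tag{5}$$
where $s\sim\chi^2_d/p$, $s'\sim\chi^2_{\ell-1}/p$ and $q_{d-1,\ell-1}$ are independent.

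Replacing $(s,s')$ by $(1,c_0)$ changes the right side of (5) by at most $|s-1|/\gamma^2+|s'-c_0|/\gamma^3$. This tends to zero in mean by the law of large numbers. Furthermore, (3) gives, for all $t\ge0$,
$$\Big(\gamma+\frac1{1+c_0t}\Big)^{-1}-q=\frac{\theta(1+c_0t)-q}{1+\gamma(1+c_0t)}=\frac{c_0\theta\,(t-q)}{1+\gamma(1+c_0t)} .$$
Consequently,
$$\mathrm E|q_{d,\ell}-q|\le c_0\theta\;\mathrm E|q_{d-1,\ell-1}-q|+o(1).$$
Lowering $d$ and $\ell$ by a fixed integer preserves the hypotheses. Iterating $j$ times therefore gives $\limsup\mathrm E|q_{d,\ell}-q|\le(c_0\theta)^j/\gamma$. As $j$ is arbitrary and $c_0\theta<1$, we conclude that $Q_{11}\to q$, for every $\gamma>0$.

*Second limit.* By the spectral theorem, $\gamma\mapsto\gamma Q_{11}$ is a convex combination of functions $\gamma/(\lambda+\gamma)$ with $\lambda\ge0$. It is thus concave, with derivative $[QB^\top BQ]_{11}$. This derivative lies between the difference quotients over $[\gamma,\gamma+\varepsilon]$ and $[\gamma-\varepsilon,\gamma]$, for $0<\varepsilon<\gamma$. By the first limit, these converge to the corresponding quotients of $\gamma\mapsto\gamma m(-\gamma)$, and both of the latter tend to $\kappa$ as $\varepsilon\to0$. ∎

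### 3.3. Proof of Theorem 1

*Eliminating the noise coordinates.* A common orthogonal transformation of all data changes neither the scores nor $M^\top M$. By the polar decomposition, we may thus assume for $p>k$ that
$$M=\begin{bmatrix}N_p\\0\end{bmatrix},\qquad N_p=(M^\top M)^{1/2}\to N=\mathcal M^{1/2}.$$
Split $Z$ and $w$ after their first $k$ rows:
$$Z=\begin{bmatrix}A\\B\end{bmatrix},\qquad A=N_pV^\top+G,\qquad w=\begin{bmatrix}w_1\\w_2\end{bmatrix}=\begin{bmatrix}A\eta\\B\eta\end{bmatrix}.$$
Here $G$ and $B$ are independent, with independent $\mathcal N(0,1/p)$ entries. With $Q=(B^\top B+\gamma I)^{-1}$, equation (2) reads $A^\top w_1+Q^{-1}\eta=V\tilde y$. Therefore
$$w_1=AQr,\qquad w_2=BQr,\qquad r=V\tilde y-A^\top w_1=U\begin{bmatrix}\tilde y-N_pw_1\\-w_1\end{bmatrix}, \tag{6}$$
where $U=[V,G^\top]$ has $2k$ columns and is independent of $B$.

We have $GG^\top\to c_0I_k$ by the law of large numbers, and $\mathrm E\|GV\|_F^2=\frac kp\operatorname{tr}V^\top V\to0$. So Lemma 1 applies, with $d=p-k$, $\ell=n-1$ and
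$$\Gamma=\begin{bmatrix}C&0\\0&c_0I_k\end{bmatrix}.$$

*The mean.* The first equation in (6) is the $k\times k$ system
$$(I_k+AQA^\top)\,w_1=AQV\tilde y .$$
Since $A=[N_p,I_k]\,U^\top$, Lemma 1 gives $AQA^\top\to q(NCN+c_0I_k)$ and $AQV\to qNC$. The limiting system is positive definite, so $w_1$ converges to its solution $u$, which satisfies
$$(1+c_0q)\,u=qNC\rho,\qquad\text{where}\quad\rho=\tilde y-Nu .$$
By (3), $u=\theta NC\rho$. Hence $(I_k+\theta\mathcal MC)\rho=\tilde y$, that is, $\rho=R^\top\tilde y$. It follows that, for every $a$,
$$w^\top\mu_a=w_1^\top N_pe_a\to u^\top Ne_a=\theta\rho^\top C\mathcal Me_a=m_a. \tag{7}$$

*The variance.* The vector multiplying $U$ in (6) converges to $[\rho^\top,-u^\top]^\top$. The second limit of Lemma 1 thus gives $\|w_2\|^2\to\kappa(\rho^\top C\rho+c_0\|u\|^2)$. Using $\|u\|^2=\theta^2\rho^\top C\mathcal MC\rho$ and (3), we find
$$\|w\|^2\to\kappa\,\rho^\top C\rho+(1+c_0\kappa)\|u\|^2=\kappa\,\rho^\top(C+C\mathcal MC)\rho=\sigma^2. \tag{8}$$

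*The law of the score.* We have $\bar x=\sum_i\frac{n_i}n\mu_i+\frac1nW1_n$. By (2), $w$ is independent of $W1_n$, so $\frac1nw^\top W1_n$ is $\mathcal N(0,\|w\|^2/n)$ given $w$. Together with (7) and (8), this shows that $w^\top\bar x\to\bar m$.

Finally, given $X$,
$$w^\top x\sim\mathcal N(w^\top\mu_a,\|w\|^2),\qquad g(x)\sim\mathcal N(w^\top\mu_a-w^\top\bar x,\|w\|^2).$$
All these parameters converge to the announced values. Bounded convergence, applied to the conditional characteristic functions, gives the convergence in distribution. ∎

## 4. COMPARISON WITH EARLIER METHODS

The most direct existing route is the low-rank expansion announced in [1]. A two-class Woodbury expansion of this kind is carried out, for non-asymptotic purposes, in [12]. In our notation, one writes $Z=MV^\top+E$ and treats $Z^\top Z$ as a perturbation of $E^\top E$ of rank at most $2k$. Its directions $[V,E^\top M]$ depend on the noise $E$. One must therefore evaluate three kinds of bilinear forms,
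$$V^\top(E^\top E+\gamma I)^{-1}V,\qquad M^\top(EE^\top+\gamma I)^{-1}M,\qquad M^\top E(E^\top E+\gamma I)^{-1}V,$$
invert a $2k\times2k$ block matrix, and then differentiate or repeat the computation for the variance. The present proof is simpler in three respects.

- **One kind of form replaces three.** Splitting the rows of $Z$ makes $U$ independent of $Q$. No mixed form arises, and (4) reduces everything to the scalar $Q_{11}$.
- **No random matrix theorem is imported.** The forms above are evaluated by the isotropic Marčenko–Pastur law. Its usual proof involves concentration of quadratic forms, rank-one trace comparisons and stability of a self-consistent equation. Here the recursion (5) gives the concentration and the value of the limit at once.
- **The algebra is one $k\times k$ positive definite system.** The matrix $R$ comes from solving it, and the variance is $\|w_1\|^2+\|w_2\|^2$. There is no case distinction on $c_0$ or on the rank of $\mathcal M$.

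The approaches of [4] and [5] rest on a Gaussian comparison theorem and on a state evolution theorem, respectively. Neither is needed here.

## 5. CONCLUDING REMARKS

The score asymptotics of [1] follow from two exact relations: (i) the elimination (6) of the coordinates without signal, and (ii) the recursion (5) for one resolvent entry. The $p-k$ eliminated coordinates act only through the two scalars $q$ and $\kappa$. The argument relies on the isotropic Gaussian noise assumed in [1]. It does not cover the general covariances or non-Gaussian data for which the heavier methods of [2, 3, 5] were designed.
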